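\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the High-dimensional Risk Formula\\ for Continual Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continual ridge regression fits a sequence of tasks by shrinking each new estimate towards the previous one. Zhao, Su and Yang found the almost sure limits of its bias and variance when the dimension is proportional to the sample sizes. This paper gives a short proof of their theorem that quotes no result from random matrix theory. We replace the samples one at a time by a fixed multiple of the population covariance, and bound the total error by the amount by which that multiple misses the Mar\v{c}enko--Pastur equation. This is the only probabilistic estimate. A difference quotient and one backward recursion then give the bias and the variance together. The proof needs $4+\varepsilon$ moments instead of sixteen, and it shows that two of the three recursions in the original formula can be removed.
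\end{abstract}

\section{Introduction}
In continual learning, tasks arrive in sequence and the data of a task are discarded once it has been learned. A common defence against forgetting is to penalize the distance from the previous estimate. In a linear model with a quadratic penalty this gives continual ridge regression. \citet[Theorem 3]{ZSY} computed the limiting prediction risk of this method for any fixed number of tasks with commuting covariance matrices. The limits of average risk, backward transfer and forward transfer all follow from their formula.

Their proof starts by quoting the deterministic equivalent of a sample resolvent $Q$. It then derives an equivalent for products $QWQ$, by two martingale concentration arguments and a leave-one-out expansion of $\E(QWQ)$ whose remainders require sixteen moments. Finally it expands three families of products of resolvents. How much of this is needed? We show that one estimate for a single inverse, proved from scratch, is enough. The only probabilistic inequality we quote is Burkholder's. The argument has three ingredients.

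\begin{itemize}
\item We exchange each term $x_ix_i^\top$ of the sample covariance for $\theta\Sigma$, with the same number $\theta$ at every step. The inverse changes by at most a constant times the defect of $\theta$ in the fixed-point equation, plus a vanishing term. One telescoping sum thus does the work of the usual three steps: concentration, computation of the mean, and stability of the fixed point.

\item Since a defect is allowed, the equivalent of $QWQ$ follows from a real difference quotient. We never solve or differentiate a perturbed fixed-point equation, and we never apply a leave-one-out expansion to a product of resolvents.

\item We test the resolvent of each task against the second moment of the previous estimation error. The risk then obeys a one-step recursion that covers bias and variance at once, and the variance takes a shorter form.
\end{itemize}

\subsection{Related Works}
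\citet{Li} analyzed continual ridge regression for two tasks with fixed design. The theorem proved here is due to \citet{ZSY}, and our weights $w_t$ in Appendix~\ref{app:main} are the scalar form of the equivalents in their treatment of the bias. Later, \citet{K1} and \citet{K2} studied optimal regularization for isotropic features, with extensions to varying teachers, diagonal penalties and early stopping. Their ridge formulas also go through deterministic equivalents.

Obtaining $QWQ$ as the derivative of a perturbed resolvent is a familiar idea; versions of it appear in \citet{DW} and \citet{HMRT}. It shortens a proof only if the first-order law for the perturbed matrix is available. That law is often quoted from \citet{RM}. \citet{SD} give a counterexample to an averaging lemma used there, and prove one- and two-resolvent laws independently, with the population covariance as the inserted matrix. For a general inserted matrix, \citet[Corollary 1.7]{Louart} gives quantitative bounds in a much wider model than ours. His proof combines leave-one-out estimates, the existence, stability and holomorphy of a fixed point with a matrix parameter, and Cauchy's formula. The equivalents in our Theorem~\ref{thm:equiv} are therefore known, and our contribution to them is the proof.

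The closest argument to ours is that of \citet{CM}, from whom we take the idea of adding samples one at a time while removing multiples of $\Sigma$, so that the resolvent is nearly a martingale. (Adding rank-one terms in sequence goes back to \citet{MP}, and term-by-term replacement to Lindeberg.) Their multiples are random and are defined at each step by an implicit equation. They obtain dimension-free bounds, which we do not attempt. \citet[Remark A.1]{MS} describe that analysis as more involved than their own, which treats the mean and the fluctuations separately. What makes the interpolation short here is to take equal deterministic steps, accept the resulting drift, and absorb it with Gronwall's inequality. The same choice permits a value of $\theta$ that does not solve the equation.

\subsection{Organizations and Notations}
Section~\ref{sec:model} describes the estimator and a recursion for its risk. Section~\ref{sec:asym} states the theorem and gives an example, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:tech} treats a single task, Appendix~\ref{app:main} proves the theorem, and Appendix~\ref{app:aux} collects three standard facts.

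All limits are taken as $p\to\infty$, and the dependence on $p$ is suppressed. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\alpha$ for the $L^\alpha$ norm, and $A\succeq B$ when $A-B$ is positive semidefinite. The symbols $C$ and $O(\cdot)$ denote deterministic bounds that depend only on the constants in the hypotheses. For matrices, $O(\cdot)$ refers to the operator norm. Empty sums are $0$ and empty products are $1$.

\section{Continual Ridge Regression}\label{sec:model}
Task $t\in\{1,\dots,T\}$ consists of a design $X_t\in\R^{n_t\times p}$ and responses
\[
y_t=X_t\beta+\epsilon_t ,
\]
where $\beta\in\R^p$ is deterministic. The designs are independent. Given $X=(X_1,\dots,X_T)$, all the noise entries are centered and uncorrelated, with variance $\sigma^2$. For fixed $\lambda_1,\dots,\lambda_T>0$, the estimator is defined by $\hat\beta_0=0$ and
\begin{equation}\label{eq:update}
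\hat\beta_t=\mathop{\arg\min}_{b\in\R^p}\Big\{\frac1{n_t}\|X_tb-y_t\|^2+\lambda_t\|b-\hat\beta_{t-1}\|^2\Big\}.
\end{equation}
Let $x_0$ be an independent centered test point with covariance $\Sigma_0$, and put $e_t=\hat\beta_t-\beta$. The prediction risk $R_X=\E[(x_0^\top e_T)^2\mid X]$ is the sum of the bias and variance terms
\[
B_X=\E(e_T\mid X)^\top\Sigma_0\,\E(e_T\mid X),\qquad V_X=\Tr\big[\Sigma_0\,\mathrm{Cov}(e_T\mid X)\big].
\]
As is usual for iterative least-squares methods, we follow the second moment of the error. Write $\hat\Sigma_t=X_t^\top X_t/n_t$ and $Q_t=(\lambda_tI+\hat\Sigma_t)^{-1}$.

\begin{lemma}\label{lem:rec}
Let $S_0=\beta\beta^\top$ and
\begin{equation}\label{eq:S}
S_t=\lambda_t^2\,Q_tS_{t-1}Q_t+\frac{\sigma^2}{n_t}\,(Q_t-\lambda_tQ_t^2).
\end{equation}
Then $R_X=\Tr(\Sigma_0S_T)$, and $B_X$ is the value of this expression at $\sigma=0$. Each $S_t$ is positive semidefinite, depends only on $X_1,\dots,X_t$, and has trace at most $\|\beta\|^2+\sigma^2\sum_{j\le t}p/(n_j\lambda_j)$.
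\end{lemma}
The proof is in Appendix~\ref{app:rec}.

\section{Asymptotics of Prediction Risk}\label{sec:asym}
\subsection{The Main Theorem}

\begin{assumption}\label{a1}
$X_t=Z_t\Sigma_t^{1/2}$, where the entries of $Z_t$ are independent with mean zero and variance one. For some $\nu>2$, their absolute moments of order $2\nu$ are uniformly bounded.
\end{assumption}

\begin{assumption}\label{a2}
$T$ is fixed, and $p/n_t\to\gamma_t\in(0,\infty)$ for each $t$.
\end{assumption}

\begin{assumption}\label{a3}
$\|\beta\|^2\to r^2\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a4}
The deterministic matrices $\Sigma_1,\dots,\Sigma_T,\Sigma_0\succeq0$ commute and have uniformly bounded norms.
\end{assumption}

Choose a common orthonormal eigenbasis $u_1,\dots,u_p$, with $\Sigma_tu_i=d_{t,i}u_i$, and set $\mathbf d_i=(d_{1,i},\dots,d_{T,i},d_{0,i})$. Let $H_n$ and $G_n$ be the probability measures that give $\mathbf d_i$ the masses $1/p$ and $\langle\beta,u_i\rangle^2/\|\beta\|^2$, respectively.

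\begin{assumption}\label{a5}
$H_n\to H$ and $G_n\to G$ weakly.
\end{assumption}

The assumptions of \citet{ZSY} are the special case in which the entries of each $Z_t$ are identically distributed, $\nu=8$, and the eigenvalues are bounded away from zero.

We now recall their constants. Integrals are over $\mathbf s=(s_1,\dots,s_T,s_0)$. Let $\tilde m_t$ be the positive root of
\[
\lambda_tm+\gamma_t\int\frac{ms_t}{1+ms_t}\,dH=1 .
\]
The root exists and is unique because the left side increases continuously from $0$ to $\infty$. \citet{ZSY} define $\tilde m_t$ as the companion Mar\v{c}enko--Pastur Stieltjes transform at $-\lambda_t$. That number is positive and solves this equation, so the definitions agree. Put
\[
\theta_t=\lambda_t\tilde m_t\in(0,1],\qquad q_t(\mathbf s)=\frac1{\lambda_t+\theta_ts_t},\qquad \pi_{t,l}=\prod_{j=t}^lq_j^2 .
\]
In this notation, the equation for $\tilde m_t$ and the definition of their constant $\mu_t$ read
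\begin{equation}\label{eq:fp}
\frac1{\theta_t}=1+\gamma_t\int s_tq_t\,dH,\qquad
\frac1{\mu_t}=\frac1{\theta_t^2}-\gamma_t\int s_t^2q_t^2\,dH .
\end{equation}
Since $\lambda_tq_t+\theta_ts_tq_t=1$, these give
\begin{equation}\label{eq:mu}
\frac{\theta_t}{\mu_t}=1+\lambda_t\gamma_t\int s_tq_t^2\,dH ,
\end{equation}
so $\mu_t$ is finite and positive. For $1\le t\le l\le T$, let
\begin{align*}
a_{t,l}&=\int s_t\,\pi_{t,l}s_l\,dH,& b_{t,l}&=\int q_t^{-1}\pi_{t,l}s_l\,dH,\\
c_{t,l}&=\int \pi_{t,l}s_l\,dH,& g_{t,l}&=\int \pi_{t,l}s_l\,dG .
\end{align*}
Let $a_t,b_t,c_t,g_t$ be the same four integrals with $\pi_{t,T}s_0$ in place of $\pi_{t,l}s_l$. Going backward from $t=T$, define the nonnegative numbers
\begin{equation}\label{eq:rho}
\rho_t=a_t+\sum_{j=t+1}^T\gamma_j\mu_ja_{t,j}\rho_j .
\end{equation}
Finally, let $\rho^{(1)}_{t,t}=0$, $\rho^{(2)}_{t,t}=c_{t,t}$ and, for $t<l\le T$,
\[
\rho^{(1)}_{t,l}=b_{t,l}+\sum_{j=t}^{l-1}\gamma_j\mu_ja_{j,l}\rho^{(1)}_{t,j},\qquad
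\rho^{(2)}_{t,l}=c_{t,l}+\sum_{j=t}^{l-1}\gamma_j\mu_ja_{j,l}\rho^{(2)}_{t,j},
\]
and set
\[
L_{1,t}=b_t+\sum_{j=t}^T\gamma_j\mu_ja_j\rho^{(1)}_{t,j},\qquad
L_{2,t}=c_t+\sum_{j=t}^T\gamma_j\mu_ja_j\rho^{(2)}_{t,j}.
\]

\begin{theorem}\label{thm:main}
If Assumptions \ref{a1}--\ref{a5} hold, then almost surely
\begin{align*}
B_X&\to\tilde B_T:=r^2\Big(\prod_{j=1}^T\lambda_j^2\Big)\Big(g_1+\sum_{t=1}^T\gamma_t\mu_t\rho_tg_{1,t}\Big),\\
V_X&\to\tilde V_T:=\sigma^2\sum_{t=1}^T\gamma_t\Big(\prod_{j=t+1}^T\lambda_j^2\Big)(L_{1,t}-\lambda_tL_{2,t}),
\end{align*}
and $R_X\to\tilde R_T:=\tilde B_T+\tilde V_T$. Moreover,
\begin{equation}\label{eq:short}
L_{1,t}-\lambda_tL_{2,t}=\mu_t\rho_t .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. The three limits are Theorem 3 of \citet{ZSY}. Identity \eqref{eq:short} is an addition. It shows that the $T$ numbers $\rho_t$ used for the bias also determine the variance, so the arrays $\rho^{(1)}$ and $\rho^{(2)}$ need not be computed.

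\subsection{Example: Identity Covariance Matrices}
Suppose that all the covariance matrices equal $I$. Then $\theta_t$ is the positive root of $\theta+\gamma_t\theta/(\lambda_t+\theta)=1$, and the limiting risk can be updated as the tasks arrive:
\[
\tilde R_0=r^2,\qquad
\tilde R_t=\frac{\lambda_t^2\tilde R_{t-1}+\sigma^2\gamma_t\theta_t^2}{(\lambda_t+\theta_t)^2-\gamma_t\theta_t^2}.
\]
To see this, evaluate the weights of Appendix~\ref{app:thm} at $\mathbf s=(1,\dots,1)$. Equation \eqref{eq:check} gives $\mu_t\rho_t=\theta_t^2w_t$, and then \eqref{eq:w} gives $w_{t+1}=[(\lambda_t+\theta_t)^2-\gamma_t\theta_t^2]\,w_t$. Unrolling the displayed recursion therefore reproduces the limit \eqref{eq:limit}, in which $v_t=\mu_t\rho_t$.

\section{Conclusions}\label{sec:conc}
The risk formula of \citet{ZSY} follows from one replacement estimate, one difference quotient and one recursion over the tasks. Every matrix that is inverted is real and positive definite, and the only fixed-point equations solved are the scalar ones in the statement of the theorem.

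Neither Lemma~\ref{lem:rec} nor Appendix~\ref{app:tech} uses commutativity, which serves to express the limits as integrals. The price of the short argument is a Gronwall constant that grows rapidly as $\lambda_t\downarrow0$. This does not matter for fixed penalties, but vanishing penalties would call for finer estimates, such as those of \citet{CM}.

\appendix
\section{Technical Results for Main Proofs}\label{app:tech}
\subsection{Deterministic Equivalent}
This appendix concerns one task, so we drop the index $t$. Thus $X=Z\Sigma^{1/2}$ satisfies Assumption~\ref{a1} and has rows $x_1^\top,\dots,x_n^\top$, the norm $\|\Sigma\|$ is bounded, $p/n\to\gamma\in(0,\infty)$, and $\lambda>0$ is fixed. Write
\[
\hat\Sigma=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad Q=(\lambda I+\hat\Sigma)^{-1},\qquad \tau(M)=\frac1n\Tr(\Sigma M).
\]

\begin{definition}
A \emph{test matrix} is a sequence of possibly random matrices $S\succeq0$, each independent of the corresponding $X$, whose traces are bounded by a deterministic constant. We write $M\asymp\bar M$ if, for every test matrix $S$, $\Tr[S(M-\bar M)]\to0$ almost surely.
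\end{definition}

The first result compares $\hat\Sigma$ with a multiple of $\Sigma$ that need not solve any equation.

\begin{lemma}[Replacement]\label{lem:swap}
Let $K\succeq\lambda I$ and $\theta\in[0,2]$ be deterministic, and put
\[
P=(K+\theta\Sigma)^{-1},\qquad \delta=\Big|\theta-\frac1{1+\tau(P)}\Big| .
\]
For every test matrix $S$, almost surely,
\[
\big|\Tr\big[S\big((K+\hat\Sigma)^{-1}-P\big)\big]\big|\le C\delta+o(1),
\]
where $C$ does not depend on $K$ or $\theta$.
\end{lemma}

Two applications of the lemma give the equivalents that we need.

\begin{theorem}\label{thm:equiv}
Let $W\succeq0$ be deterministic with bounded norm, let $\theta\in(0,1]$ and $\kappa\ge0$ be constants, and put
\[
\bar Q=(\lambda I+\theta\Sigma)^{-1},\qquad \bar W=\bar Q(W+\kappa\Sigma)\bar Q .
\]
Suppose that
\begin{equation}\label{eq:cond}
1+\tau(\bar Q)\to1/\theta,\qquad \tau(\bar W)\to\kappa/\theta^2 .
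\end{equation}
Then $Q\asymp\bar Q$ and $QWQ\asymp\bar W$.
\end{theorem}

\subsection{Proof of Lemma \ref{lem:swap}}
We pass from $M_0=P$ to $M_n=(K+\hat\Sigma)^{-1}$ through
\[
M_k=\Big(K+\frac1n\sum_{i\le k}x_ix_i^\top+\frac{n-k}n\,\theta\Sigma\Big)^{-1},\qquad 0\le k\le n,
\]
and we set $\phi_k=|\tau(M_k-P)|$. Let $\E_k$ denote expectation given $S,x_1,\dots,x_k$.

\subsubsection*{Step 1: Replacing One Sample}
For $k\ge1$, define $N_k$ like $M_k$ but with the term $i=k$ omitted, so that
\[
M_k^{-1}=N_k^{-1}+\frac1nx_kx_k^\top,\qquad M_{k-1}^{-1}=N_k^{-1}+\frac\theta n\Sigma .
\]
The matrices $M_k$ and $N_k$ are positive definite with norm at most $1/\lambda$, and $N_k$ depends only on $x_1,\dots,x_{k-1}$. Consider the nonnegative quadratic forms
\[
\xi_k=\frac1nx_k^\top N_kx_k,\qquad Y_k=x_k^\top N_kSN_kx_k .
\]
Apply Lemma~\ref{lem:quad} conditionally to $\Sigma^{1/2}N_kSN_k\Sigma^{1/2}$, which has trace $O(1)$, and to $\Sigma^{1/2}N_k\Sigma^{1/2}/n$, which has norm $O(1/n)$. This gives
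\begin{equation}\label{eq:mom}
\E_{k-1}Y_k^\nu\le C,\qquad \E_{k-1}\big(\xi_k-\tau(N_k)\big)^2\le C/n .
\end{equation}
Since $\E_{k-1}Y_k=\Tr(SN_k\Sigma N_k)$, the Sherman--Morrison formula and Lemma~\ref{lem:exp} give, respectively,
\[
n\Tr[S(M_k-N_k)]=-\frac{Y_k}{1+\xi_k},\qquad
n\Tr[S(M_{k-1}-N_k)]=-\theta\,\E_{k-1}Y_k+O(1/n).
\]
Subtracting, we obtain
\begin{equation}\label{eq:step}
n\Tr[S(M_k-M_{k-1})]=D_k+\E_{k-1}\Big[Y_k\Big(\theta-\frac1{1+\xi_k}\Big)\Big]+O(1/n),
\end{equation}
where
\[
D_k=\E_{k-1}\Big[\frac{Y_k}{1+\xi_k}\Big]-\frac{Y_k}{1+\xi_k}
\]
is a martingale difference, and $\|D_k\|_\nu\le C$ by \eqref{eq:mom}. The function $x\mapsto1/(1+x)$ is $1$-Lipschitz on $[0,\infty)$, and $N_k-M_{k-1}=O(1/n)$. Hence
\[
\Big|\theta-\frac1{1+\xi_k}\Big|\le\delta+|\xi_k-\tau(P)|\le\delta+|\xi_k-\tau(N_k)|+\frac Cn+\phi_{k-1}.
\]
Here $\phi_{k-1}$ depends only on $x_1,\dots,x_{k-1}$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, the middle term on the right of \eqref{eq:step} is therefore at most $C(\delta+n^{-1/2}+\phi_{k-1})$ in absolute value.

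\subsubsection*{Step 2: Summing the Replacements}
Summing \eqref{eq:step} gives, for $0\le k\le n$,
\begin{equation}\label{eq:sum}
|\Tr[S(M_k-P)]|\le C\delta+\eta_S+\frac Cn\sum_{j<k}\phi_j,\qquad
\eta_S:=\frac C{\sqrt n}+\frac1n\max_{l\le n}\Big|\sum_{j=1}^lD_j\Big| .
\end{equation}
By Lemma~\ref{lem:burk}, $\E\eta_S^\nu\le Cn^{-\nu/2}$. This is summable in $p$ because $\nu>2$, so $\eta_S\to0$ almost surely.

For the particular test matrix $\Sigma/n$, the left side of \eqref{eq:sum} is $\phi_k$. Induction on $k$, which is the discrete Gronwall inequality, then yields
\[
\phi_k\le(C\delta+\eta_{\Sigma/n})(1+C/n)^k\le e^C(C\delta+\eta_{\Sigma/n}),\qquad 0\le k\le n.
\]
Inserting this bound into \eqref{eq:sum}, with the given $S$ and $k=n$, proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}
For $K=\lambda I$, the first condition in \eqref{eq:cond} says that $\delta\to0$. So Lemma~\ref{lem:swap} gives $Q\asymp\bar Q$.

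Now fix $h\in(0,1]$ with $h\kappa\le1$, and use the lemma with $\lambda I+hW$ and $\theta+h\kappa$ in place of $K$ and $\theta$. By Lemma~\ref{lem:exp}, uniformly in $p$, $h$ and $X$,
\begin{align*}
Q_h&:=(\lambda I+hW+\hat\Sigma)^{-1}=Q-hQWQ+O(h^2),\\
P_h&:=\big(\lambda I+hW+(\theta+h\kappa)\Sigma\big)^{-1}=\bar Q-h\bar W+O(h^2).
\end{align*}
Taylor's formula for $1/(1+x)$ on $[0,\infty)$ and \eqref{eq:cond} show that
\[
\frac1{1+\tau(P_h)}=\frac1{1+\tau(\bar Q)}+\frac{h\,\tau(\bar W)}{(1+\tau(\bar Q))^2}+O(h^2)=\theta+h\kappa+O(h^2)+o(1).
\]
The defect is thus $O(h^2)+o(1)$. For every test matrix $S$, it follows that $\limsup_p|\Tr[S(Q_h-P_h)]|\le Ch^2$ almost surely. Since
\[
h(QWQ-\bar W)=(Q-\bar Q)-(Q_h-P_h)+O(h^2),
\]
we get $\limsup_p|\Tr[S(QWQ-\bar W)]|\le Ch$ almost surely, with $C$ independent of $h$. Let $h\to0$ along a sequence. \qed

\section{Main Proofs}\label{app:main}
\subsection{Proof of Lemma \ref{lem:rec}}\label{app:rec}
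The normal equations of \eqref{eq:update} give
\[
e_t=\lambda_tQ_te_{t-1}+\frac1{n_t}Q_tX_t^\top\epsilon_t,\qquad e_0=-\beta .
\]
Given $X$, the vector $\epsilon_t$ is centered and uncorrelated with $e_{t-1}$, which is an affine function of the earlier noise. Also $Q_t\hat\Sigma_tQ_t=Q_t-\lambda_tQ_t^2$. Hence $\E(e_te_t^\top\mid X)$ satisfies \eqref{eq:S} and equals $S_t$. In particular, $S_t\succeq0$ and $R_X=\Tr(\Sigma_0S_T)$. The mean $\E(e_t\mid X)$ follows the recursion for $e_t$ without the noise, which proves the claim about $B_X$. The remaining claims follow from \eqref{eq:S} and $\|Q_t\|\le1/\lambda_t$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}
\subsubsection{Backward Recursion}
For a continuous function $f$ on $[0,\infty)^{T+1}$, let $f(\bm\Sigma)=\sum_if(\mathbf d_i)u_iu_i^\top$. This map respects sums and products. The points $\mathbf d_i$ lie in a fixed compact set, so $\|f(\bm\Sigma)\|$ is bounded, and Assumptions \ref{a2}, \ref{a3} and \ref{a5} give
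\begin{equation}\label{eq:weak}
\frac1{n_t}\Tr f(\bm\Sigma)\to\gamma_t\int f\,dH,\qquad \beta^\top f(\bm\Sigma)\beta\to r^2\int f\,dG .
\end{equation}
Put $\kappa_t=\gamma_t\mu_t\rho_t\ge0$. For $1\le t\le T+1$, define
\[
w_t=\pi_{t,T}s_0+\sum_{j=t}^T\kappa_j\pi_{t,j}s_j,\qquad W_t=w_t(\bm\Sigma)\succeq0 .
\]
Then $W_{T+1}=\Sigma_0$. For $t\le T$, this definition and \eqref{eq:rho} give
\begin{equation}\label{eq:w}
w_t=q_t^2(w_{t+1}+\kappa_ts_t),\qquad
\int s_tq_t^2w_{t+1}\,dH=a_t+\sum_{j>t}\kappa_ja_{t,j}=\rho_t .
\end{equation}

We apply Theorem~\ref{thm:equiv} to task $t$ with $(W,\theta,\kappa)=(W_{t+1},\theta_t,\kappa_t)$. Then $\bar Q=q_t(\bm\Sigma)$, and $\bar W=W_t$ by \eqref{eq:w}. In view of \eqref{eq:weak}, the first condition in \eqref{eq:cond} is the first equation in \eqref{eq:fp}. The second condition holds because \eqref{eq:w} and \eqref{eq:fp} give
\begin{equation}\label{eq:check}
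\gamma_t\int s_tw_t\,dH=\gamma_t\rho_t+\kappa_t\Big(\frac1{\theta_t^2}-\frac1{\mu_t}\Big)=\frac{\kappa_t}{\theta_t^2}.
\end{equation}
Hence $Q_t\asymp q_t(\bm\Sigma)$ and $Q_tW_{t+1}Q_t\asymp W_t$.

By \eqref{eq:S},
\[
\Tr(W_{t+1}S_t)=\lambda_t^2\Tr(S_{t-1}\,Q_tW_{t+1}Q_t)+\frac{\sigma^2}{n_t}\Tr(W_{t+1}Q_t)-\frac{\sigma^2\lambda_t}{n_t}\Tr(Q_tW_{t+1}Q_t).
\]
Lemma~\ref{lem:rec} shows that $S_{t-1}$ is a test matrix for task $t$, and so are $W_{t+1}/n_t$ and $I/n_t$. The two equivalents and \eqref{eq:weak} therefore give, almost surely,
\[
\Tr(W_{t+1}S_t)=\lambda_t^2\Tr(W_tS_{t-1})+\sigma^2\gamma_tv_t+o(1),\qquad
v_t:=\int q_tw_{t+1}\,dH-\lambda_t\int w_t\,dH .
\]
Use this for $t=T,\dots,1$, starting from $\Tr(W_{T+1}S_T)=R_X$ and ending at $\Tr(W_1S_0)=\beta^\top W_1\beta$. Almost surely,
\begin{equation}\label{eq:limit}
R_X\to r^2\Big(\prod_{j=1}^T\lambda_j^2\Big)\int w_1\,dG+\sigma^2\sum_{t=1}^T\gamma_t\Big(\prod_{j=t+1}^T\lambda_j^2\Big)v_t .
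\end{equation}
It remains to match this limit with the constants of the theorem.

\subsubsection{Bias Term}
The argument above also applies with $\sigma=0$. By Lemma~\ref{lem:rec}, $B_X$ thus converges almost surely to the first term in \eqref{eq:limit}. That term is $\tilde B_T$, because $\int w_1\,dG=g_1+\sum_t\kappa_tg_{1,t}$.

\subsubsection{Variance Term}
It follows that $V_X=R_X-B_X$ converges almost surely to the second term in \eqref{eq:limit}. Fix $t$, and suppose that numbers $f_l$ and $\psi_l$ satisfy $\psi_l=f_l+\sum_{j=t}^{l-1}\gamma_j\mu_ja_{j,l}\psi_j$ for $t\le l\le T$. Solving for $f_l$, exchanging the sums and using \eqref{eq:rho}, we find
\[
\sum_{l=t}^T\kappa_lf_l=\sum_{j=t}^T\gamma_j\mu_j\psi_j\Big(\rho_j-\sum_{l>j}\kappa_la_{j,l}\Big)=\sum_{j=t}^T\gamma_j\mu_ja_j\psi_j .
\]
This applies to $\psi_l=\rho^{(1)}_{t,l}$, with $f_t=0$ and $f_l=b_{t,l}$ for $l>t$. It also applies to $\psi_l=\rho^{(2)}_{t,l}$, with $f_l=c_{t,l}$. Therefore
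\[
L_{1,t}=b_t+\sum_{l>t}\kappa_lb_{t,l}=\int q_tw_{t+1}\,dH,\qquad
L_{2,t}=c_t+\sum_{l\ge t}\kappa_lc_{t,l}=\int w_t\,dH .
\]
So $v_t=L_{1,t}-\lambda_tL_{2,t}$, and the limit of $V_X$ is $\tilde V_T$.

Finally, \eqref{eq:w}, the identity $q_t-\lambda_tq_t^2=\theta_ts_tq_t^2$ and \eqref{eq:mu} give
\[
v_t=\theta_t\rho_t-\lambda_t\kappa_t\int s_tq_t^2\,dH
=\mu_t\rho_t\Big(\frac{\theta_t}{\mu_t}-\lambda_t\gamma_t\int s_tq_t^2\,dH\Big)=\mu_t\rho_t ,
\]
which is \eqref{eq:short}. \qed

\section{Auxiliary Lemmas}\label{app:aux}
\begin{lemma}[Burkholder's inequality]\label{lem:burk}
Let $\alpha\ge2$, and let $D_1,\dots,D_n$ be martingale differences in $L^\alpha$. There is a constant $C_\alpha$, depending only on $\alpha$, such that
\[
\Big\|\max_{l\le n}\Big|\sum_{j=1}^lD_j\Big|\Big\|_\alpha
\le C_\alpha\Big\|\Big(\sum_{j=1}^nD_j^2\Big)^{1/2}\Big\|_\alpha
\le C_\alpha\Big(\sum_{j=1}^n\|D_j\|_\alpha^2\Big)^{1/2}.
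\]
\end{lemma}
The first inequality is the classical one in its maximal form \citep[Theorems 2.2 and 2.10]{HH}. The second is the triangle inequality in $L^{\alpha/2}$.

\begin{lemma}\label{lem:quad}
Let $z\in\R^p$ have entries as in Assumption~\ref{a1}, and let $A\succeq0$ be deterministic. Then
\[
\|z^\top Az\|_\nu\le C\Tr A,\qquad \E(z^\top Az-\Tr A)^2\le C\Tr(A^2).
\]
\end{lemma}
\begin{proof}
For a unit vector $v$, Lemma~\ref{lem:burk} applied to the terms of $v^\top z$ gives $\|v^\top z\|_{2\nu}\le C$. The first bound follows by diagonalizing $A$ and using the triangle inequality. For the second, write
\[
z^\top Az-\Tr A=\sum_iA_{ii}(z_i^2-1)+2\sum_{i<j}A_{ij}z_iz_j .
\]
The variables $z_i^2-1$ and $z_iz_j$, $i<j$, are centered and pairwise uncorrelated, and their variances are bounded.
\end{proof}

\begin{lemma}\label{lem:exp}
If $A\succeq\lambda I$ with $\lambda>0$, and $\Delta\succeq0$, then
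\[
\big\|(A+\Delta)^{-1}-A^{-1}+A^{-1}\Delta A^{-1}\big\|\le\lambda^{-3}\|\Delta\|^2 .
\]
\end{lemma}
\begin{proof}
The matrix on the left equals $A^{-1}\Delta(A+\Delta)^{-1}\Delta A^{-1}$.
\end{proof}

\end{document}
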